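\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{\Large\bf Oracle Inequalities with $\ell_2$ Tails for Deterministic Incoherent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~Oracle inequalities that measure the tail of a non-sparse signal in $\ell_2$ have been derived by combining mutual incoherence with the quotient property of Gaussian matrices. We ask how much of the quotient property an incoherent matrix needs. Let $A$ be any $m\times n$ matrix with $n\geq 2m$, coherence $\mu$ and quotient constant $\alpha$, and give its columns a random order and random signs. For every fixed signal, the Lasso and the Dantzig selector then satisfy such an inequality with a factor of order $(1+\mu^2/\alpha^2)\log^5n$, for sparsity up to $c/(\mu^2\log^3n)$. An example shows that the term $\mu^2/\alpha^2$ is necessary. In particular, every tight frame of coherence $O(m^{-1/2})$ matches the Gaussian guarantees up to logarithmic factors, and basis pursuit with such a frame is $\ell_2$ instance optimal in probability up to these factors. We also treat random signs without reordering, under the condition $\mu<1/(2s-1)$.

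\section{Introduction}\label{s1}

In compressed sensing, a signal $x\in\R^n$ is to be estimated from
\begin{equation}\label{model}
b=Ax+z,\qquad z\sim\mathcal N(0,\sigma^2I_m),
\end{equation}
where $A\in\R^{m\times n}$, $m<n$ and $\sigma\geq0$. Two standard estimators are the Lasso \cite{T1996},
\begin{equation}\label{lasso}
\min_{y\in\R^n}~\lambda\|y\|_1+\frac12\|Ay-b\|_2^2\qquad(\lambda>0),
\end{equation}
and the Dantzig selector \cite{CT2007},
\begin{equation}\label{ds}
\min_{y\in\R^n}~\|y\|_1\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\leq\lambda\qquad(\lambda\geq0).
\end{equation}
For $\sigma=\lambda=0$, problem (\ref{ds}) is basis pursuit \cite{CDS1998}. We study these estimators through two parameters of $A$, due to Donoho and Huo \cite{DH2001} and to Wojtaszczyk \cite{W2010}.

\begin{definition}
Let $A$ have unit columns $A_1,\dots,A_n$. Its coherence is $\mu=\max_{i\neq j}|\langle A_i,A_j\rangle|$. For $e$ in the range of $A$, put
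$$\|e\|_A=\min\{\|v\|_1:Av=e\}.$$
The matrix has the quotient property $LQ(\alpha)$ if $\|e\|_A\leq\|e\|_2/\alpha$ for all such $e$.
\end{definition}

The mutual incoherence property (MIP) $\mu<1/(2s-1)$ gives stable recovery of $s$-sparse signals, together with an oracle inequality \cite{CWX2010}. For non-sparse signals, the error bounds contain the $\ell_1$ tail $\|x_{-\max(s)}\|_1/\sqrt s$, which may be much larger than $\|x\|_2$. Li and Chen \cite[Theorem 3.3]{LC2018} stated an inequality with an $\ell_2$ tail,
\begin{equation}\label{oracle}
\|\hat x-x\|_2^2\leq\Gamma\Big(\sum_{j\in\mathrm{supp}(x_{\max(s)})}\min\{\sigma^2,x_j^2\}+\|x_{-\max(s)}\|_2^2\Big),
\end{equation}
in which $\lambda$ is of order $\sigma\sqrt{\log n}$ and is not adapted to the tail. Besides MIP, they assume that $A$ is Gaussian, in order to have the quotient property. Coherence, however, is mainly useful for explicit matrices. This suggests the following question.

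\begin{quote}
\emph{How strong a quotient property does a deterministic incoherent matrix need for (\ref{oracle})? Is the weak one that every tight frame has already enough?}
\end{quote}

Some randomness is unavoidable, since (\ref{oracle}) for $\sigma=0$ and all $x$ simultaneously forces $\Gamma\gtrsim n/m$ \cite{CDD2009}. We only randomize the order and the signs of the columns. This changes neither $\mu$ nor $\alpha$, and it does not improve any restricted isometry constant.

The established route to $\ell_2$ tails combines a uniform recovery condition of order $s$ with $LQ(\alpha)$, and costs a factor $1/(s\alpha^2)$. It works well for random ensembles \cite{W2010,DPW2009,F2014,GKKMR2019}, and Brugiapaglia and Adcock \cite{BA2018} developed it for general matrices. For coherence based guarantees it loses a power of $m$. Indeed, when $n\geq2m$ the Welch bound \cite{W1974} gives
\begin{equation}\label{welch}
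\mu^2\geq\frac{n-m}{m(n-1)}\geq\frac1{2m}\geq\frac1n .
\end{equation}
If $A$ has rank $m$, then $LQ(\alpha)$ is equivalent to $\alpha\|w\|_2\leq\|A^*w\|_\infty$ for all $w$, and a Gaussian $w$ shows that $\alpha^2\lesssim(\log n)/m$. As MIP requires $s\leq1/\mu$, the factor is at least $\mu/\alpha^2\gtrsim\sqrt m/\log n$.

A second line of work takes the support and signs to be random. Tropp \cite{T2008} proved exact recovery far beyond $s=1/\mu$ in this model. Cand\`es and Plan \cite{CP2009} obtained support recovery and oracle bounds for the prediction error of the Lasso. Barg, Mazumdar and Wang \cite{BMW2013} bounded the error of basis pursuit for non-sparse signals by the $\ell_1$ tail. One can also reach $\ell_2$ bounds by tuning $\lambda$ to the tail, or by using a different decoder \cite{CHJ2010,PJ2020}. We know of no earlier proof of (\ref{oracle}) with polylogarithmic $\Gamma$ for (\ref{lasso}) or (\ref{ds}) from coherence and tightness. The difficulty is that the kernel of such a matrix may contain vectors with only $O(\sqrt m)$ nonzero entries, so an $\ell_1$ bound on the error says little about its $\ell_2$ norm.

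We show that, up to logarithmic factors, the answer is $\Gamma=1+\mu^2/\alpha^2$. Thus $LQ(\mu)$ suffices, and tight frames near the Welch bound have this property up to a constant. The main new step is Theorem \ref{thm-any}. It shows, for every matrix, that random signs keep the error from concentrating on a few coordinates where the signal is small.

Section \ref{s2} contains the stable recovery results. Section \ref{s3} derives (\ref{oracle}) and a version for an unknown noise level. Section \ref{s4} shows that the term $\mu^2/\alpha^2$ cannot be removed, and Section \ref{s5} lists what remains open.

We use the following notation. The vector $x_{\max(s)}$ keeps the $s$ entries of $x$ of largest modulus, and $x_{-\max(s)}=x-x_{\max(s)}$. The restriction of $x$ to $S$ is $x_S$, and $|x|$ is the vector of moduli. All matrices $A$ are real with unit columns, $\|A\|$ is the operator norm, and $N=A^*A-I$. We fix a failure probability $p\in(0,1)$ and put
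$$L=\log(8n/p).$$
The letters $C,c$ denote positive absolute constants, which may change from line to line. We fix one of the problems (\ref{lasso}), (\ref{ds}), write $\hat x$ for any of its solutions, and put $h=\hat x-x$. The noise is independent of all other randomness.

\section{Stable Recovery}\label{s2}

In this section $A$ is fixed and the randomness is placed on the signal. We assume throughout the section that
\begin{equation}\label{lambda}
\lambda\geq2\sigma\sqrt{2L}.
\end{equation}
Basis pursuit is included.

\subsection{Arbitrary Matrices}\label{s2.1}

Our first theorem bounds the errors that exceed the corresponding entry of the signal in terms of the errors truncated at that entry. It makes no assumption on the coherence.

\begin{theorem}\label{thm-any}
Let $x_j=\epsilon_j|x_j|$, where $|x|$ is fixed and the $\epsilon_j$ are independent uniform signs. Fix $F\subset\{1,\dots,n\}$. With probability at least $1-p/4$, we have $\|A^*z\|_\infty\leq\lambda/2$, and every solution satisfies
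\begin{equation}\label{self}
\|h_T\|_1\leq\|h_F\|_1+26\sqrt{|T|}\Big(\sqrt L\,\|d\|_2+\|Ah\|_2\Big)+6\lambda|T|
\end{equation}
for all $T\subset\{j\notin F:|h_j|>|x_j|\}$. Here $d_j=\min\{|h_j|,|x_j|\}$ for $j\notin F$, and $d_j=0$ for $j\in F$.
\end{theorem}

The proof compares a bad event with its mirror image, and needs two lemmas. The first will show that these two events are far apart.

\begin{lemma}\label{lem-mono}
Let $z=\sigma g$ and $z'=\sigma g'$ satisfy $\|A^*z\|_\infty,\|A^*z'\|_\infty\leq\lambda/2$. Let $\hat x=x+h$ and $\hat x'=x'+h'$ be solutions for the data $Ax+z$ and $Ax'+z'$. Then there are subgradients $\xi$ and $\xi'$ of $\|\cdot\|_1$ at $\hat x$ and $\hat x'$ such that
\begin{equation}\label{mono}
\langle\xi-\xi',h-h'\rangle\leq\frac{\lambda}{8L}\|g-g'\|_2^2+\frac{\|Ah\|_2+\|Ah'\|_2}{\sqrt{2L}}\|g-g'\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Both estimators minimize $\|y\|_1+\ell(b-Ay)$. For the Lasso, $\ell(r)=\|r\|_2^2/(2\lambda)$. For the Dantzig selector, $\ell$ is the convex indicator of the polyhedron $\mathcal K=\{r:\|A^*r\|_\infty\leq\lambda\}$. The optimality conditions give $w\in\partial\ell(z-Ah)$ such that $\xi=A^*w$ is a subgradient of $\|\cdot\|_1$ at $\hat x$. Define $w',\xi'$ likewise. Monotonicity of $\partial\ell$ gives
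$$\langle\xi-\xi',h-h'\rangle\leq\langle w-w',z-z'\rangle .$$
This proves (\ref{mono}) if $\sigma=0$, so let $\sigma>0$.

For the Lasso, $w=(z-Ah)/\lambda$. For the Dantzig selector, $z+\lambda w/2\in\mathcal K$ and $w$ is an outer normal of $\mathcal K$ at $z-Ah$. Hence $\langle w,\lambda w/2+Ah\rangle\leq0$, so that $\|w\|_2\leq2\|Ah\|_2/\lambda$. In both cases
$$\langle w-w',z-z'\rangle\leq\frac{\sigma^2}{\lambda}\|g-g'\|_2^2+\frac{2\sigma}{\lambda}\big(\|Ah\|_2+\|Ah'\|_2\big)\|g-g'\|_2,$$
and (\ref{lambda}) gives (\ref{mono}).
\end{proof}

The second lemma says that an event of moderate probability is close to its mirror image. It is a consequence of Marton's coupling \cite{M1996}, whose short proof for signs we include, and of Talagrand's transportation inequality \cite{Ta1996}. The latter states that a law on $\R^m$ with relative entropy $D$ with respect to $\mathcal N(0,I_m)$ can be coupled to $\mathcal N(0,I_m)$ with mean squared distance at most $2D$.

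\begin{lemma}\label{lem-couple}
Equip $\{\pm1\}^n\times\R^m$ with the product of the uniform and standard Gaussian measures. Let $E$ have measure at least $e^{-H}$, where $H>0$, and let $d:E\to[0,\infty)^n$ and $d':-E\to[0,\infty)^n$ be measurable. Then there are $\omega=(\epsilon,g)\in E$ and $\omega'=(\epsilon',g')\in-E$ with $\|g-g'\|_2\leq9\sqrt H$ and
$$\sum_{j:\epsilon_j\neq\epsilon_j'}d_j(\omega)\leq9\sqrt H\,\|d(\omega)\|_2,\qquad
\sum_{j:\epsilon_j\neq\epsilon_j'}d_j'(\omega')\leq9\sqrt H\,\|d'(\omega')\|_2 .$$
\end{lemma}

\begin{proof}
We generate $\omega$ from the measure conditioned on $E$, which has relative entropy at most $H$. Under this measure, let $q_j$ be the probability that $\epsilon_j=1$ given $\epsilon_1,\dots,\epsilon_{j-1}$. Take independent uniform variables $U_j\in[0,1]$. Set $\epsilon_j=1$ exactly when $U_j\leq q_j$, and define signs $\epsilon_j^0$ by $\epsilon_j^0=1$ exactly when $U_j\leq1/2$. Then draw $(g,g^0)$ from Talagrand's coupling of the conditional law of $g$ given $\epsilon$ with $\mathcal N(0,I_m)$. The vector $g^0$ is independent of $(U_j)$, so $\omega^0=(\epsilon^0,g^0)$ has the product law. The chain rule for relative entropy and Pinsker's inequality give
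$$4\sum_j\E\big(q_j-\tfrac12\big)^2\leq2H,\qquad\E\|g-g^0\|_2^2\leq2H .$$

The signs $\epsilon_j$ and $\epsilon_j^0$ differ only if $U_j$ lies between $q_j$ and $1/2$. This event has probability at most $2|q_j-\frac12|$ given $\omega$. The same bound holds given $(\omega^0,U_1,\dots,U_{j-1})$. Using Jensen's inequality for the second sum, we obtain
$$\E\sum_j\Pp(\epsilon_j\neq\epsilon^0_j\mid\omega)^2\leq2H,\qquad
\E\sum_j\Pp(\epsilon_j\neq\epsilon^0_j\mid\omega^0)^2\leq2H .$$

Couple $\omega'\in-E$ to $\omega^0$ in the same way, with $\omega$ and $\omega'$ conditionally independent given $\omega^0$. Then
$$\Pp(\epsilon_j\neq\epsilon'_j\mid\omega)\leq\Pp(\epsilon_j\neq\epsilon^0_j\mid\omega)+\E\big[\Pp(\epsilon'_j\neq\epsilon^0_j\mid\omega^0)\bigm|\omega\big],$$
so $\E\sum_j\Pp(\epsilon_j\neq\epsilon'_j\mid\omega)^2\leq8H$. By the Cauchy--Schwarz inequality, the variable
$$\sum_{j:\epsilon_j\neq\epsilon_j'}d_j(\omega)\big/\|d(\omega)\|_2\qquad(\text{with }0/0=0)$$
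has mean at most $\sqrt{8H}$. So do its primed analogue and $\|g-g'\|_2$. For some outcome, the sum of these three variables is at most $3\sqrt{8H}<9\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-any}]
Write $z=\sigma g$. Fix a nonempty $T\subset F^c$ and $\tau\in\{\pm1\}^T$, and put $H=2|T|L$. Let $E$ be the set of $\omega=(\epsilon,g)$ for which $\|A^*z\|_\infty\leq\lambda/2$ and some solution violates (\ref{self}) while $\tau_jh_j>|x_j|$ for all $j\in T$. These conditions are semialgebraic, so $E$ is measurable and we can select such an error $h(\omega)$ measurably. For $\omega'\in-E$, the vector $h'=-h(-\omega')$ is the error of a solution at $\omega'$. It also violates (\ref{self}), and $\tau_jh'_j<-|x_j|$ on $T$.

Suppose that $\Pp(E)\geq e^{-H}$. Choose $\omega,\omega'$ by Lemma \ref{lem-couple}, with $d,d'$ defined from $h,h'$ as in the theorem. We bound from below the terms
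$$D_j=(\xi_j-\xi_j')(h_j-h_j')$$
of the left side of (\ref{mono}).
\begin{itemize}
\item[(1)] If $j\in T$, then $\hat x_j$ has sign $\tau_j$ and $\hat x'_j$ has sign $-\tau_j$. Hence $D_j=2(|h_j|+|h'_j|)$.
\item[(2)] For every $j$, and in particular for $j\in F$, we have $D_j\geq-2(|h_j|+|h'_j|)$.
\item[(3)] Let $j\notin T\cup F$. Since $(\xi_j-\xi_j')(\hat x_j-\hat x_j')\geq0$, we have $D_j\geq-2|x_j-x_j'|$. Thus $D_j\geq0$ if $\epsilon_j=\epsilon_j'$. Otherwise, using also (2),
$$D_j\geq-2\min\{2|x_j|,|h_j|+|h_j'|\}\geq-4(d_j+d_j').$$
\end{itemize}
Insert these bounds in (\ref{mono}), divide by $2$, and apply the estimates of Lemma \ref{lem-couple}:
\begin{align*}
\|h_T\|_1+\|h'_T\|_1\leq{}&\|h_F\|_1+\|h'_F\|_1+18\sqrt{2|T|L}\,\big(\|d\|_2+\|d'\|_2\big)\\
&+\frac92\sqrt{|T|}\,\big(\|Ah\|_2+\|Ah'\|_2\big)+\frac{81}8\lambda|T| .
\end{align*}
As $18\sqrt2<26$ and $81/8<12$, the vectors $h$ and $h'$ cannot both violate (\ref{self}). This contradiction shows that $\Pp(E)<e^{-2|T|L}$.

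The union of these events over $(T,\tau)$ has probability at most $\sum_{k\geq1}(2n)^ke^{-2kL}\leq2e^{-L}$. By (\ref{lambda}), $\Pp(\|A^*z\|_\infty>\lambda/2)\leq ne^{-L}$. Finally, $(n+2)e^{-L}\leq p/4$.
\end{proof}

\subsection{Incoherent Matrices and Random Positions}\label{s2.2}

We call a random pair $(x,S)$ \emph{generic of order $s$} if $S$ is uniformly distributed among the $s$-element subsets of $\{1,\dots,n\}$ and, given $S$ and $|x|$, the signs of $x$ are independent and uniform. The main example is a uniformly random signed permutation of a fixed vector, with $S$ the new positions of its $s$ largest entries.

\begin{theorem}\label{thm-main}
There is an absolute constant $c_0>0$ with the following property. Let $n\geq2m$, let $s\geq0$ be an integer with
\begin{equation}\label{cond}
(s+1)\mu^2L^3\leq c_0,
\end{equation}
and let $(x,S)$ be generic of order $s$. Put $t=x_{S^c}$. With probability at least $1-p$, we have $\|At\|_2^2\leq2\|t\|_2^2$, and every solution satisfies
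\begin{equation}\label{main}
\|\hat x-x\|_2^2\leq CL^2\big(s\lambda^2+\|t\|_2^2\big)+CL^5\mu^2\|At\|_A^2 .
\end{equation}
\end{theorem}

Theorem \ref{thm-any} reduces the problem to the error on $S$. Two further lemmas are needed. One is a form of the usual cone constraint.

\begin{lemma}\label{lem-cone}
Let $\|A^*z\|_\infty\leq\lambda/2$, $t=x_{S^c}$ and $u=\hat x-x_S=h+t$. Then $\|A^*Ah\|_\infty\leq2\lambda$, and
\begin{gather}
\|u\|_1\leq4\|h_S\|_1+3\|At\|_A,\label{cone1}\\
\lambda\|u\|_1\leq4\lambda\|h_S\|_1+3\|At\|_2^2,\qquad
\|Ah\|_2^2\leq4\lambda\|u\|_1+\|At\|_2^2.\label{cone2}
\end{gather}
\end{lemma}

\begin{proof}
Both estimators satisfy $\|A^*(z-Ah)\|_\infty\leq\lambda$, which gives the first claim. The last one follows from
$$\|Ah\|_2^2=\langle u,A^*Ah\rangle-\langle At,Ah\rangle\leq2\lambda\|u\|_1+\tfrac12\|At\|_2^2+\tfrac12\|Ah\|_2^2 .$$
For the other two, note that $\|\hat x\|_1\geq\|x_S\|_1+\|u\|_1-2\|h_S\|_1$. If $\lambda=0$, it suffices to compare $\hat x$ with $x_S+v$, where $Av=At$ and $\|v\|_1=\|At\|_A$.

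If $\lambda>0$, let $v$ minimize $Q(v)=\|v\|_1+\|A(v-t)\|_2^2/\lambda$. Then
$$Q(v)\leq\min\{\|At\|_A,\|At\|_2^2/\lambda\},\qquad\|A^*A(v-t)\|_\infty\leq\lambda/2 .$$
Thus $x_S+v$ is feasible for (\ref{ds}), and the Dantzig selector satisfies $\|u\|_1\leq2\|h_S\|_1+Q(v)$. For the Lasso, comparison with $x_S+v$ gives
$$\lambda\big(\|u\|_1-2\|h_S\|_1\big)\leq\lambda\|v\|_1+\tfrac12\|A(v-t)\|_2^2+\langle A^*z,u-v\rangle .$$
The last term is at most $\lambda(\|u\|_1+\|v\|_1)/2$. Hence $\|u\|_1\leq4\|h_S\|_1+3Q(v)$.
\end{proof}

The other lemma is a one-sided sampling inequality of a known type. Its proof uses Maurey's empirical method and level sets, as in work on the restricted isometry property of subsampled Fourier matrices \cite{RV2008,HR2017}.

\begin{lemma}\label{lem-sample}
Let $S$ be a uniformly random set of size $s$. With probability at least $1-e^{-L}$,
$$\|(Nu)_S\|_2^2\leq C\frac sn\|Nu\|_2^2+C\mu^2L^3\|u\|_1^2\qquad\text{for all }u\in\R^n.$$
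\end{lemma}

\begin{proof}
Let $\|u\|_1=1$ and $f=Nu$, so that $\|f\|_\infty\leq\mu$. For $1\leq i\leq I=\lceil\log_2n\rceil$, put $\theta_i=2^{-i}\mu$ and $k_i=\lceil18\cdot4^iL\rceil$. Let $u'$ be the average of $k_i$ independent signed coordinate vectors, each with mean $u$. By Hoeffding's inequality,
$$\Pp\big(\|Nu'-f\|_\infty>\theta_i/3\big)\leq2ne^{-L}<1 .$$
So for some such $u'$, the set $B=\{j:|(Nu')_j|>2\theta_i/3\}$ satisfies
$$\{j:|f_j|>\theta_i\}\subset B\subset\{j:|f_j|>\theta_i/3\}.$$
This set belongs to a family of at most $(2n)^{k_i}\leq e^{k_iL}$ sets which does not depend on $u$.

For fixed $B$, comparison with sampling with replacement \cite[Theorem 4]{H1963} gives
$$\E e^{|S\cap B|}\leq\big(1+(e-1)|B|/n\big)^s\leq e^{2s|B|/n}.$$
Therefore, outside an event of probability at most $\sum_ie^{-k_iL}\leq e^{-L}$, we have $|S\cap B|\leq2s|B|/n+2k_iL$ for every $i$ and every $B$ in the $i$-th family. In that case
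\begin{align*}
\|f_S\|_2^2&\leq s\theta_I^2+4\sum_{i=1}^I\theta_i^2\,\#\{j\in S:|f_j|>\theta_i\}\\
&\leq\mu^2+\frac{8s}n\sum_{i=1}^I\theta_i^2\,\#\{j:|f_j|>\theta_i/3\}+8L\sum_{i=1}^I\theta_i^2k_i .
\end{align*}
In the last line, the first sum is at most $12\|f\|_2^2$ and the second is at most $19\mu^2LI\leq38\mu^2L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Condition on $S$ and $|x|$. By Hoeffding's inequality,
\begin{equation}\label{Nt}
\|Nt\|_\infty\leq\mu\sqrt{2L}\,\|t\|_2
\end{equation}
except with probability $2ne^{-L}=p/4$. Next, $X=\|At\|_2^2-\|t\|_2^2=\langle t,Nt\rangle$ is a quadratic polynomial in the signs, and $\E X^2\leq2\mu^2\|t\|_2^4$. Such polynomials satisfy $(\E|X|^q)^{1/q}\leq(q-1)(\E X^2)^{1/2}$ for $q\geq2$ \cite[Theorem 9.21]{O2014}. Taking $q=L$, we get $|X|\leq\sqrt2e\mu L\|t\|_2^2$ except with probability $e^{-L}$. For small $c_0$ this gives $\|At\|_2^2\leq2\|t\|_2^2$.

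Assume that these two events hold, together with those of Lemma \ref{lem-sample} and of Theorem \ref{thm-any} for $F=\emptyset$. The total failure probability is at most $p/2+2e^{-L}\leq p$. Put
$$W=s\lambda^2+\|t\|_2^2,\qquad Y=\|h_S\|_2^2,\qquad u=h+t .$$
We have $\|d\|_2^2\leq Y+\|t\|_2^2$ and $\lambda\|h_S\|_1\leq s\lambda^2+Y$. With (\ref{cone2}), this yields
\begin{equation}\label{aux}
\|d\|_2^2+\lambda\|u\|_1+\|Ah\|_2^2\leq C(W+Y).
\end{equation}

We first bound $\|h\|_2^2$ in terms of $Y$. Let $J=\{j:|h_j|>\max(2|x_j|,12\lambda)\}$, and let $T$ index the $k$ largest entries of $h_J$, where $k\leq|J|$. Then $6\lambda k\leq\|h_T\|_1/2$, so (\ref{self}) and (\ref{aux}) give $\|h_T\|_1^2\leq CkL(W+Y)$. The square of the $k$-th largest entry of $h_J$ is therefore at most $CL(W+Y)/k$. Summing over $k$ gives $\|h_J\|_2^2\leq CL^2(W+Y)$.

For $j\notin J$ there are two cases. If $|h_j|\leq2|x_j|$, then $h_j^2\leq4d_j^2$. Otherwise $2|x_j|<|h_j|\leq12\lambda$, so $|u_j|\geq|h_j|/2$ and $h_j^2\leq24\lambda|u_j|$. Using (\ref{aux}) again, we conclude that
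\begin{equation}\label{step1}
\|h\|_2^2\leq CL^2(W+Y).
\end{equation}

We now bound $Y$. Since $Nu+h=A^*Ah+Nt$, Lemma \ref{lem-cone} and (\ref{Nt}) give
$$\|Nu+h\|_\infty\leq\beta:=2\lambda+\mu\sqrt{2L}\,\|t\|_2 .$$
Thus $Y\leq2\|(Nu)_S\|_2^2+2s\beta^2$ and $\|Nu\|_2^2\leq2\|h\|_2^2+2n\beta^2$. Moreover $s\beta^2\leq CW$ by (\ref{cond}). Lemma \ref{lem-sample} and (\ref{cone1}) now imply
$$Y\leq C\frac sn\|h\|_2^2+CW+C\mu^2L^3\big(sY+\|At\|_A^2\big).$$
By (\ref{welch}) and (\ref{step1}), the first term on the right is at most $Cs\mu^2L^2(W+Y)$. The total coefficient of $Y$ on the right is then at most $Cc_0$. Choosing $c_0$ so that this is at most $1/2$, we obtain
$$Y\leq CW+C\mu^2L^3\|At\|_A^2 .$$
Substitution in (\ref{step1}) proves (\ref{main}).
\end{proof}

\subsection{Incoherent Matrices and Fixed Positions}\label{s2.3}

If only the signs are random, the large entries may occupy the worst positions. Basis pursuit still has an $\ell_2$ tail bound in the whole MIP range, with the operator norm in place of $\mu/\alpha$.

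\begin{theorem}\label{thm-signs}
Let $s\geq1$ and $\gamma=1-(2s-1)\mu>0$. Let $x$ have fixed moduli and independent uniform signs, and let $\sigma=\lambda=0$. With probability at least $1-p$, every solution satisfies
$$\|\hat x-x\|_2\leq C\gamma^{-1}L\,\|A\|\,\|x_{-\max(s)}\|_2 .$$
\end{theorem}

\begin{proof}
Let $S$ index the $s$ largest entries of $x$, and put $\nu=27\sqrt L\,\|x_{S^c}\|_2$. Apply Theorem \ref{thm-any} with $F=S$, noting that $Ah=0$. Split an arbitrary set $T$ into $T\cap S$, the indices outside $S$ with $|h_j|>|x_j|$, and the rest. This gives
\begin{equation}\label{allT}
\|h_T\|_1\leq2\|h_S\|_1+\nu\sqrt{|T|}\qquad\text{for all }T.
\end{equation}

Let $a$ be an $s$-sparse unit vector and $\rho=|Na|+\mu|a|$. Then $\|\rho\|_\infty\leq\mu\|a\|_1\leq\mu\sqrt s$. Since $\|Aa\|_2^2\leq1+(s-1)\mu\leq3/2$, we also have $\|\rho\|_2\leq4\|A\|$. Let $\rho_1^*\geq\rho_2^*\geq\cdots$ be the ordered entries of $\rho$. From $h=-Nh$, summation by parts and (\ref{allT}), we get
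\begin{align*}
\langle a,h\rangle+\mu\sum_j|a_jh_j|\leq\sum_j\rho_j|h_j|
&\leq2\|\rho\|_\infty\|h_S\|_1+\nu\sum_{k=1}^n\frac{\rho^*_k}{\sqrt k}\\
&\leq2\mu\sqrt s\,\|h_S\|_1+Z,
\end{align*}
where $Z=4\sqrt L\,\|A\|\nu$.

Taking $a$ to be the normalized sign pattern of $h$ on $S$ gives $\gamma\|h_S\|_1\leq\sqrt sZ$. Taking $a$ proportional to $h_{\max(s)}$, and using $s\mu<1$, gives $\|h_{\max(s)}\|_2\leq3Z/\gamma$. Finally, by (\ref{allT}) the $k$-th largest modulus of $h$ is at most $2\|h_S\|_1/k+\nu/\sqrt k$. Hence
$$\|h_{-\max(s)}\|_2\leq2\|h_S\|_1/\sqrt s+\nu\sqrt L\leq3Z/\gamma ,$$
and $\|h\|_2\leq6Z/\gamma$.
\end{proof}

\section{Oracle Inequality}\label{s3}

We now return to a fixed signal $x\in\R^n$. Let $\Pi$ be a uniformly random signed permutation matrix, and use $A\Pi$ in place of $A$ in (\ref{model})--(\ref{ds}). A vector $\hat x$ is a solution for $(A\Pi,x)$ exactly when $\Pi\hat x$ is a solution for $(A,\Pi x)$, so the results of Section \ref{s2} apply. Random column signs were used in a similar role by Krahmer and Ward \cite{KW2011}, to turn restricted isometries into Johnson--Lindenstrauss embeddings.

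\subsection{General Matrix Case}

\begin{theorem}\label{thm-oracle}
Let $n\geq2m$, let $A$ have $LQ(\alpha)$, and assume (\ref{cond}). Set $\lambda=2\sigma\sqrt{2L}$. For every $x\in\R^n$, with probability at least $1-p$, every solution satisfies (\ref{oracle}) with
$$\Gamma=C\Big(L^3+\frac{\mu^2}{\alpha^2}L^5\Big).$$
This holds for the Dantzig selector when $\sigma\geq0$, and for the Lasso when $\sigma>0$.
\end{theorem}

\begin{proof}
Let $k=\min\{s,\#\{j:|x_j|>\sigma\}\}$. The expression in parentheses in (\ref{oracle}) equals $k\sigma^2+\|x_{-\max(k)}\|_2^2$. Apply Theorem \ref{thm-main} of order $k$ to $\Pi x$, with $t=\Pi x_{-\max(k)}$. It remains to note that $k\lambda^2=8Lk\sigma^2$ and $\|At\|_A^2\leq\|At\|_2^2/\alpha^2\leq2\|t\|_2^2/\alpha^2$.
\end{proof}

\subsection{Tight Frame Case}

For tight frames no separate quotient hypothesis is needed, and the noise level may be unknown.

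\begin{corollary}\label{cor-tight}
Let $n\geq2m$, $AA^*=(n/m)I_m$ and $\mu\leq K/\sqrt m$. Let $s+1\leq c_0m/(K^2L^3)$, and fix $x\in\R^n$.
\begin{itemize}
\item[(1)] If $\lambda=2\sigma\sqrt{2L}$, then (\ref{oracle}) holds with $\Gamma=CK^2L^5$, with probability at least $1-p$.
\item[(2)] For any fixed $\lambda$, whether or not (\ref{lambda}) holds, with probability at least $1-2p$,
$$\|\hat x-x\|_2^2\leq CK^2L^5\big(s\lambda^2+\|x_{-\max(s)}\|_2^2+m\sigma^2\big).$$
This includes $\ell_1$ minimization with equality constraints applied to noisy data.
\end{itemize}
\end{corollary}

\begin{proof}
For $e\in\R^m$, the vector $v=(m/n)A^*e$ satisfies $Av=e$ and $\|v\|_1\leq\sqrt n\|v\|_2=\sqrt m\|e\|_2$. So $A$ has $LQ(1/\sqrt m)$. Since $K^2\geq1/2$ by (\ref{welch}), Theorem \ref{thm-oracle} gives (1).

For (2), realize the noise as $z=Ay$ with $y\sim\mathcal N(0,(m/n)\sigma^2I_n)$. The data are then noiseless measurements of $x'=\Pi x+y$. Let $S$ be the set to which $\Pi$ moves the $s$ largest entries of $x$. Given the unsigned permutation underlying $\Pi$, the entries of $x'$ are independent and symmetric. Hence $(x',S)$ is generic of order $s$. Theorem \ref{thm-main} with zero noise gives
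$$\|\Pi\hat x-x'\|_2^2\leq CK^2L^5\big(s\lambda^2+\|x'_{S^c}\|_2^2\big).$$
Here $\|x'_{S^c}\|_2\leq\|x_{-\max(s)}\|_2+\|y\|_2$. Also $\|y\|_2^2\leq4m\sigma^2$ except with probability $e^{-n/2}$, which is at most $p$ because $n\geq\mu^{-2}\geq L^3/c_0$. The triangle inequality completes the proof.
\end{proof}

\begin{remark}
The corollary applies with $K=1$ to any union of at least two real mutually unbiased bases, such as a Kerdock frame or the identity together with a normalized Hadamard matrix. It applies with $K=1$ to real equiangular tight frames with $n\geq2m$. It also covers higher redundancy: the $k^3$ vectors (\ref{bch}) below form a tight frame in $\R^k$ with $K=4$.
\end{remark}

\section{Relationship to the Quotient Property}\label{s4}

One might hope that, once the columns are randomized, incoherence alone would give (\ref{oracle}). The following example rules this out, even for $s=1$ and without noise.

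\begin{theorem}\label{thm-lower}
For infinitely many $m$ there are a matrix $A\in\R^{m\times2m}$ and a signal $x$ with the following properties. The matrix has unit columns, coherence $\mu\leq Cm^{-1/6}$, and $LQ(\alpha)$ with $\alpha=1/(2\sqrt m)$. With probability at least $1/3$, every basis pursuit solution for $(A\Pi,x)$ satisfies
$$\frac{\|\hat x-x\|_2^2}{\|x_{-\max(1)}\|_2^2}\geq cm^{2/3},\qquad\text{while}\qquad\max\Big\{\frac{\mu^2}{\alpha^2},\|A\|^2\Big\}\leq Cm^{2/3}.$$
Consequently, neither $\mu^2/\alpha^2$ in Theorem \ref{thm-oracle} nor $\|A\|$ in Theorem \ref{thm-signs} can be replaced by a smaller power of itself.
\end{theorem}

The construction uses Weil's bound \cite[Theorem 5.38]{LN1997}: if $k$ is a power of $2$ and $f\in\mathbb F_k[y]$ has odd degree, then $|\sum_{y\in\mathbb F_k}(-1)^{\mathrm{Tr}f(y)}|\leq(\deg f-1)\sqrt k$.

\begin{proof}[Proof of Theorem \ref{thm-lower}]
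Let $k$ be a large power of $2$. Consider the dual BCH vectors
\begin{equation}\label{bch}
k^{-1/2}\Big((-1)^{\mathrm{Tr}(a_1y+a_2y^3+a_3y^5)}\Big)_{y\in\mathbb F_k},\qquad a_1,a_2,a_3\in\mathbb F_k .
\end{equation}
Their pairwise inner products have modulus at most $4/\sqrt k$, and each choice of $(a_2,a_3)$ gives an orthonormal basis. Divide these bases into two groups of $R=k^2/2$. This gives $B_1,B_2\in\R^{k\times m}$ with $m=k^3/2$ and $B_1B_1^*=B_2B_2^*=RI_k$. Choose $P\in\R^{(m-k)\times m}$ with $P^*P=(RI_m-B_2^*B_2)/(R-1)$, and set
$$A=\begin{pmatrix}B_1&B_2/\sqrt2\\0&P/\sqrt2\end{pmatrix}.$$
The columns of $A$ are unit vectors and $\mu\leq4/\sqrt k$. Since $PB_2^*=0$, the eigenvalues of $AA^*$ are $3R/2$ and $R/(2R-2)\geq1/2$. Thus $\|A\|^2=3k^2/4$, and every $e$ has a preimage $v$ with $\|v\|_1\leq\sqrt{2m}\|v\|_2\leq2\sqrt m\|e\|_2$. So $A$ has $LQ(\alpha)$, and $\mu^2/\alpha^2\leq32k^2$.

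Let $x$ have one entry $M=k^3$ and all other entries $1$. With probability $1/2$, the large entry of $\Pi x$ lies at an index $i$ of the first block. Condition on $i$ and, by symmetry, take this entry to be positive. Write $\Pi x=(Me_i+t,\epsilon)$, where $t_i=0$ and $\epsilon\in\{\pm1\}^m$. Since $\E(\|B_1t\|_2^2+\|B_2\epsilon\|_2^2)\leq k^3$, with conditional probability at least $1-k^{-1/2}$ we have
$$\|B_1t\|_2,\ \|B_2\epsilon\|_2\leq\kappa:=k^{7/4}.$$
Assume this, and put $r=R/\sqrt2$. The kernel of $P$ is the range of $B_2^*$. Hence $y=(y^{(1)},y^{(2)})$ satisfies $Ay=A\Pi x$ exactly when, for some $v\in\R^k$,
\begin{equation}\label{feas}
B_1y^{(1)}=B_1(Me_i+t)-rv,\qquad y^{(2)}=\epsilon+B_2^*v .
\end{equation}

We first exhibit a feasible point of small $\ell_1$ norm. Let $v=\sqrt kB_1e_i/4$. Then $\|B_2^*v\|_\infty\leq1$, so
$$\|y^{(2)}\|_1=m+\langle B_2\epsilon,v\rangle\leq m+\kappa\sqrt k .$$
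Expanding $B_1t$ in one of the bases in $B_1$ gives $u_0$ with $B_1u_0=B_1t$ and $\|u_0\|_1\leq\kappa\sqrt k$. Take $y^{(1)}=(M-\theta_0)e_i+u_0$, where $\theta_0=r\sqrt k/4=k^{5/2}/(8\sqrt2)$. Then (\ref{feas}) holds, and
\begin{equation}\label{upper}
\|y\|_1\leq M+m-\theta_0+2\kappa\sqrt k .
\end{equation}

Now let $y$ be any feasible point, and write $y^{(1)}=(M-\theta)e_i+u$ with $u_i=0$. By (\ref{feas}), $r\|v\|_2\leq|\theta|+\|u\|_1+\kappa$. For large $k$ we have $\kappa\leq r$, and so $\|y^{(2)}\|_1\geq\langle\epsilon,y^{(2)}\rangle\geq m-r\|v\|_2$. Adding $\|y^{(1)}\|_1\geq M-|\theta|+\|u\|_1$, we obtain
\begin{equation}\label{lower}
\|y\|_1\geq M+m-2|\theta|-\kappa .
\end{equation}

By (\ref{upper}) and (\ref{lower}), every minimizer has $2|\theta|\geq\theta_0-3k^{9/4}$. For large $k$ its error is therefore at least $k^{5/2}/24$. As $\|x_{-\max(1)}\|_2^2<k^3$, the ratio in the theorem is at least $k^2/576$. The estimate holds for each fixed $i$, so it also applies to the model of Theorem \ref{thm-signs}.
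\end{proof}

\section{Conclusions and Discussion}\label{s5}

After a random signed permutation of its columns, a matrix with coherence $\mu$ and $LQ(\alpha)$ satisfies the oracle inequality (\ref{oracle}) with $\Gamma=1+\mu^2/\alpha^2$ up to logarithmic factors (Theorem \ref{thm-oracle}), and this dependence is attained (Theorem \ref{thm-lower}). The argument through uniform recovery gives $\mu/\alpha^2$, and only for $s\leq1/\mu$. For tight frames near the Welch bound, the factor thus drops from $\sqrt m$ to $\log^5n$, while the admissible sparsity rises from $\sqrt m$ to $m/\log^3n$ (Corollary \ref{cor-tight}). With random signs alone, basis pursuit has an $\ell_2$ tail bound whenever $\mu<1/(2s-1)$, at the necessary cost of a factor $\|A\|$ (Theorem \ref{thm-signs}).

Two points remain open. We do not claim that the powers of $L$ are optimal, and it would be interesting to reach the single logarithm familiar from Gaussian matrices. Also, the matrix of Theorem \ref{thm-lower} is not a tight frame, so we do not know whether the factor $K^2$ in the error bounds of Corollary \ref{cor-tight} is needed.

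\end{document}
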